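# Adaptive Ridge Recovery on Walk-Summable Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best subset selection recovers a $q$-sparse signal with prediction error of order $\sigma^2q\log p$ on every design, while the usual fast methods need eigenvalue conditions. We remove these conditions for all walk-summable designs, those whose inverse Gram matrix is diagonally dominant after rescaling. The class includes change-point, first-order autoregressive and positively equicorrelated designs, and Gaussian free fields on arbitrary graphs. We show that a gated form of the global adaptive generative adjustment (GAGA) algorithm attains the best-subset rate on this class, up to one logarithmic factor. A second version removes that factor and allows $p\gg n$. For Gaussian covariates with any unknown walk-summable precision matrix, it attains the rate $\sigma^2q\log p/n$ in polynomial time from $O(q\log p)$ observations. It also finds the exact support as soon as every exchange of a single variable is detectable. No assumption is made on the condition number, or on the positions and signs of the nonzero coefficients.

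## 1 Introduction

Signal recovery in the linear model is well understood when computation is free. If $q$ of the $p$ coefficients are nonzero, best subset selection has prediction error of order $\sigma^2q\log p$ on every design (Foster and George, 1994). This order is minimax when $q\le p^{1-\epsilon}$ (Raskutti et al., 2011). The LASSO and its relatives reach it under restricted eigenvalue conditions (Bickel et al., 2009), which fail for strongly correlated columns. The failure is real. Zhang et al. (2017) give a design made of $2\times2$ blocks on which coordinate-separable penalties, including weighted LASSO, SCAD and MCP, have local minima that miss the rate by a polynomial factor.

Efficient algorithms are known for several kinds of ill-conditioned design. Kelner et al. (2021, 2023, 2024) treat precision matrices of small treewidth, covariances with few outlying eigenvalues, and latent factor models. Chandrasekaran et al. (2025) allow any design, but require a random support and obtain an error of order $n^{-1/2}$. For general covariances there is evidence that efficient algorithms need at least about $q^2$ observations (Buhai et al., 2024; Kelner et al., 2024). Closest to our setting, Kelner et al. (2020) assume that the covariates and the response are *jointly* walk-summable. This restricts the signal: it fails for $y=x_1+x_2+\varepsilon$ with independent covariates and small noise.

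Wang, Wang and Guo (2019) take a different route. Their GAGA algorithm gives each coefficient its own ridge penalty, starts the penalties at zero, and lets them grow geometrically unless the data resist. They ask for guarantees on the output of the algorithm, as opposed to the optimum of an objective, and prove consistency for orthogonal designs. Without the growth factor, their update is the EM step of sparse Bayesian learning (Tipping, 2001), which can compensate for clustered columns in noiseless problems (Wipf, 2011).

We show that growing the penalties from near zero overcomes strong correlation on a large class of designs. There are three contributions. First, on any walk-summable design and for any tuning parameters, the ridge penalty spent on a sparse signal is bounded by the squared $t$-statistics on its support. Second, a GAGA iteration that grows the penalties only when no $t$-statistic is significant attains the best-subset rate up to a logarithmic factor. Third, a version that adjusts two tuning parameters at once attains that rate up to a constant, selects the true model, and works when $p\gg n$. To our knowledge, this is the first polynomial-time guarantee with $O(q\log p)$ observations for arbitrary sparse signals and arbitrary walk-summable covariates, even in the totally positive (MTP$_2$) case.

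Section 2 gives the algorithms and their guarantees. Section 3 applies them to several models, and Section 4 concludes. The theorems are proved in the Appendix.

## 2 Gated Global Adaptive Generative Adjustment

Throughout,
$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\qquad X=(x_1,\dots,x_p),$$
where $\sigma>0$ and $p\ge2$. The support $\mathcal Q$ of $\beta^*$ has at most $q$ elements, with $q\ge1$. We fix a failure probability $0<\delta\le1/2$.

A positive definite matrix $\Theta$ is **walk-summable** if, for some positive diagonal $D$, the matrix $\Theta'=D\Theta D$ satisfies
$$\Theta'_{ii}\ge\sum_{j\ne i}|\Theta'_{ij}|\qquad\text{for all } i.$$
This is one of several equivalent forms of the notion of Malioutov et al. (2006). A design of full column rank is walk-summable if $\Theta=(X^TX)^{-1}$ is. The class puts no bound on the condition number or on the graph of $\Theta$.

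### 2.1 A Start From a Design of Full Rank

In this subsection $\sigma=1$, $\|x_j\|\le1$, and $X$ has full column rank. For positive tuning parameters $\Lambda=\mathrm{diag}(\lambda_j)$, put
$$\hat\beta=(X^TX+\Lambda)^{-1}X^Ty,\qquad v_j=\big((X^TX+\Lambda)^{-1}\big)_{jj},$$
$$h_j=1-\lambda_jv_j,\qquad t_j^2=\lambda_j\hat\beta_j^2/h_j .$$
Here $h_j\in(0,1)$ is the leverage of coefficient $j$, and $t_j$ is its studentized estimate.

The GAGA update $\lambda_j\leftarrow\alpha/(\hat\beta_j^2+v_j)$ multiplies $\lambda_j$ by $\alpha/(1+h_j(t_j^2-1))$. Correlated columns share their leverage, so a penalty can grow even when its $t$-statistic is very large. We therefore separate the growth from the adjustment and place a gate between them.

> **Algorithm 1: Gated GAGA**
>
> **Input:** $y$, $X$, a number of stages $K\ge1$, a threshold $A$.
> **Output:** the signal estimate $\hat\beta$.
>
> 1. Set $\bar\lambda=p2^{-K}$ and $\lambda_1=\dots=\lambda_p=\bar\lambda$.
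> 2. Compute $\hat\beta$ and all $v_j,h_j,t_j^2$.
> 3. *Adjustment.* If $\max_jt_j^2>2A$, set $\lambda_j\leftarrow\min\{\bar\lambda,\,1/(\hat\beta_j^2/A+v_j)\}$ for all $j$, and go to Line 2.
> 4. *Growth.* If $\bar\lambda<p$, set $\bar\lambda\leftarrow2\bar\lambda$, then $\lambda_j\leftarrow\min\{\bar\lambda,4\lambda_j\}$ for all $j$, and go to Line 2.
> 5. Return $\hat\beta$.

Line 3 may be replaced by a one-coordinate step in the manner of Tipping and Faul (2003):

> 3′. If $t_j^2>2A$ for some $j$, pick one such $j$, set $\lambda_j\leftarrow\lambda_jh_j/(1+h_j)$, and go to Line 2.

The danger in a growth step is that the signal has spread over many coefficients, none of them significant. Our first theorem rules this out.

**Theorem 2.1.** *Let $X$ be walk-summable, and let $y=Xb$ with $b$ supported on $\mathcal Q$. Then, for all positive tuning parameters,*
$$\sum_{j=1}^p\lambda_j\hat\beta_j^2\le\sum_{j\in\mathcal Q}t_j^2 .$$

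Without noise, a gated growth step therefore raises the penalized residual sum of squares by only $O(Aq)$. The next theorem includes the noise, on which all $p$ tuning parameters depend.

**Theorem 2.2.** *Let $X$ be walk-summable and $A\ge240\log(25pK/\delta)$. Algorithm 1 terminates, with either Line 3 or Line 3′. With probability at least $1-\delta$, its output satisfies*
$$\|X(\hat\beta-\beta^*)\|^2\le213\,AKq+8p\,2^{-K}\|\beta^*\|^2 .$$
*If $2^K\ge p\|\beta^*\|^2$, then on the same event the number of adjustments is at most $180qK$ with Line 3′, and at most $216qK(1+p\max_j\Theta_{jj})^2$ with Line 3.*

Thus $K$ only has to be logarithmic in $p\|\beta^*\|^2$, and no eigenvalue of the design appears in the error bound.

### 2.2 A Version for High-Dimensional Data

When $p>n$, the Gram matrix is singular, so we impose the condition on small sets of columns and only up to a constant. For $\rho\ge1$, call $X$ **$(m,\rho)$-walk-summable** if every set $T$ of at most $m$ columns is linearly independent and has a walk-summable matrix $\Theta_T$ with
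$$(X_T^TX_T)^{-1}\preceq\Theta_T\preceq\rho\,(X_T^TX_T)^{-1}.\tag{1}$$
A walk-summable design satisfies (1) with $\rho=1$ and every $m$, by Lemma A.1. The usual sparse eigenvalue condition is the special case in which $\Theta_T$ is a multiple of the identity.

The second algorithm keeps each $\lambda_j$ at $0$ or $\infty$. The ridge fit is then least squares on $J=\{j:\lambda_j=0\}$, with residual sum of squares $\mathrm{RSS}(J)$. The geometric schedule now acts on the threshold, and the gate examines pairs of columns. The result is a forward–backward method of the kind studied by Zhang (2011) under a sparse eigenvalue condition.

> **Algorithm 2: Pairwise Adjustment with Estimated Variance**
>
> **Input:** $y$, $X$, a constant $a$.
> **Output:** a model $J$ and the signal estimate $\hat\beta$.
>
> 1. Set $J=\emptyset$ and $\theta=\|y\|^2$.
> 2. Make the following moves, in any order, until neither is possible:
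>    - add one or two indices to $J$, if this lowers RSS by more than $3\theta$;
>    - delete one index from $J$, if this raises RSS by less than $\theta$.
> 3. If $\theta>a\,\mathrm{RSS}(J)/n$, halve $\theta$ and go to Line 2.
> 4. Return $J$ and the least squares estimate on $J$.

The algorithm is given neither $q$ nor $\sigma$. Each move needs $O(p^2)$ least squares fits. For model selection, define the single-exchange margin
$$\mu=\min_{i\in\mathcal Q}\ \min_{j\ne i}\ (\beta_i^*)^2\,\mathrm{dist}^2\big(x_i,\ \mathrm{span}\,X_{(\mathcal Q\cup\{j\})\setminus\{i\}}\big),$$
with $\mu=\infty$ if $\mathcal Q$ is empty.

**Theorem 2.3.** *Let $X$ be $(80\rho^2q,\rho)$-walk-summable. Suppose that $a\ge512\rho\log(6p/\delta)$ and $n\ge6\rho aq$. With probability at least $1-\delta$:*

1. *Algorithm 2 stops after at most $\log_2(\|y\|^2/\sigma^2)$ halvings, with at most $312\rho^2q$ moves after each.*
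2. *Its output satisfies $|J|\le57\rho^2q$ and $\|X(\hat\beta-\beta^*)\|^2\le56\rho a\sigma^2q$.*
3. *If $\mu\ge13000\rho^4a\sigma^2$, then $J=\mathcal Q$.*

For fixed $\rho$, the margin condition is necessary on every instance, up to the logarithm. Indeed, some $q$-sparse signal with a different support has its mean within $\sqrt\mu$ of $X\beta^*$. If $\mu\le\sigma^2$, every procedure errs with probability at least $0.3$ on one of the two signals.

For random covariates we obtain our main consequence.

**Theorem 2.4.** *There is a universal constant $c$ with the following property. Let the rows of $X$ be independent copies of $\xi\sim N(0,\Sigma)$, independent of $\varepsilon$, where $\Sigma^{-1}$ is any walk-summable matrix. Suppose that $n\ge cq\log(p/\delta)$, and run Algorithm 2 with $a=1024\log(12p/\delta)$.*

*With probability at least $1-\delta$, the running time is polynomial in $n$, $p$ and $\log(\|y\|/\sigma)$, the output has at most $228q$ nonzero coefficients, and*
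$$(\hat\beta-\beta^*)^T\Sigma(\hat\beta-\beta^*)\le\frac{c\,\sigma^2q\log(p/\delta)}n .$$
*On the same event $J=\mathcal Q$, provided that for all $i\in\mathcal Q$ and $j\ne i$,*
$$(\beta_i^*)^2\,\mathrm{Var}\big(\xi_i\mid\xi_{\mathcal Q\setminus\{i\}},\xi_j\big)\ge\frac{c\,\sigma^2\log(p/\delta)}n .$$

## 3 Examples

**Model 1: positive dependence.** A positive definite $\Theta$ with nonpositive off-diagonal entries is walk-summable: its inverse is entrywise nonnegative, and one can take $D=\mathrm{diag}(\Theta^{-1}\mathbf 1)$. These are the precision matrices of the MTP$_2$ Gaussian laws (Karlin and Rinott, 1983). They include the Gaussian free field on every weighted graph, and both correlation structures simulated by Wang et al. (2019).

The class is preserved by sign changes and by marginalization, so it also contains all Gaussian latent tree models. Theorem 2.2 applies to these structures as Gram matrices, and Theorem 2.4 applies to them as population covariances.

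**Model 2: change points.** Let $p=n$ and $x_j\propto\mathbf 1_{\{j,\dots,n\}}$. Then $\Theta$ is tridiagonal with negative entries next to the diagonal. If $\|X\beta^*\|$ and $1/\delta$ are at most polynomial in $n$, Theorem 2.2 gives error $O(q\log^2n)$, with no separation between the jumps. Dynamic programming attains $q\log n$ here, but it uses the ordering of the columns. Algorithm 1 is never told this ordering.

**Model 3: two nearly parallel columns.** Every positive definite matrix made of $2\times2$ diagonal blocks is walk-summable. Hence our theorems cover the block design of Zhang et al. (2017). A single block also shows why the form of the algorithm matters. Take $\sigma=1$ and two unit columns with inner product $r$, and put $\vartheta=\Theta_{jj}=(1-r^2)^{-1}$.

First, the original GAGA algorithm has unbounded error. Fix $\beta^*=(b,0)^T$ and let $r\to1$. With probability tending to $\mathbb P(\chi_1^2<1/3)>0.4$, every submodel least squares coefficient has square at most $\vartheta/3$. By Lemma B.1 the same holds for every ridge coefficient. The final GAGA penalties, which have the form $1/(\hat\beta_j^2+v_j)$, are then at least $3/(4\vartheta)$. So the final $v_j$ is at most $1/(\lambda_j+1/\vartheta)\le4\vartheta/7$. The truncation rule $\hat\beta_j^2\le\vartheta-v_j$ removes both coefficients, and the error is $b^2$, whatever the value of $\alpha$.

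Second, the small initial penalties matter. Take $y=(x_1-x_2)/(1-r)$. At $\lambda_1=\lambda_2=\infty$, both statistics have $t_j^2=1$. The empty model therefore passes the gate, although its residual sum of squares is $2/(1-r)$. Theorem 2.2 depends on the path taken by the algorithm, and not only on its stopping condition.

**Model 4: graphical models.** Applying Algorithm 2 to each variable in turn gives the following result.

**Corollary 3.1.** *Let $\Theta$ be walk-summable, and suppose that every nonzero off-diagonal entry satisfies $|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}$, where $0<\kappa\le1$. Then $O(\kappa^{-2}\log(p/\delta))$ samples from $N(0,\Theta^{-1})$ suffice to recover the graph of $\Theta$ with probability at least $1-\delta$. The time is polynomial in the sample size, $p$, and the logarithm of the condition number.*

The order $\kappa^{-2}\log p$ is necessary even for graphs with a single edge, by Fano's inequality (compare Wang et al., 2010). The polynomial-time bound of Kelner et al. (2020) for this class is of order $d\kappa^{-4}\log p$, where $d$ is the maximum degree.

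## 4 Conclusion

Strong correlation of walk-summable type creates no computational obstacle to sparse regression. Algorithm 2 matches the rate of best subset selection on this class, including when $p\gg n$. Algorithm 1 comes close using only ridge fits and one statistic per coefficient.

The result for Algorithm 1 is weaker in several respects. It assumes a known variance and an exactly walk-summable design of full rank, it concerns prediction only, and it loses the factor $K$. We do not know whether this factor is necessary. The numerical constants were chosen for short proofs and are not tuning recommendations.

## References

- Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.
- Boman, E., Chen, D., Parekh, O. and Toledo, S. (2005). On factor width and symmetric H-matrices. *Linear Algebra Appl.* 405.
- Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.
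- Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Foster, D. and George, E. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.* 22.
- Foster, R. M. (1949). The average impedance of an electrical network. *Reissner Anniversary Volume.*
- Karlin, S. and Rinott, Y. (1983). M-matrices as covariance matrices of multinormal distributions. *Linear Algebra Appl.* 52/53.
- Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS.*
- Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.
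- Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.
- Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT.*
- Leamer, E. and Chamberlain, G. (1976). A Bayesian interpretation of pretesting. *J. Roy. Statist. Soc. B* 38.
- Malioutov, D., Johnson, J. and Willsky, A. (2006). Walk-sums and belief propagation in Gaussian graphical models. *JMLR* 7.
- Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.
- Tipping, M. (2001). Sparse Bayesian learning and the relevance vector machine. *JMLR* 1.
- Tipping, M. and Faul, A. (2003). Fast marginal likelihood maximisation for sparse Bayesian models. *AISTATS.*
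- Wang, B., Wang, X. and Guo, J. (2019). Global adaptive generative adjustment. arXiv:1911.00658.
- Wang, W., Wainwright, M. and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. *ISIT.*
- Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inform. Theory* 57.
- Zhang, Y., Wainwright, M. and Jordan, M. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* 11.

# Appendix

## A Properties of Walk-Summable Matrices

The first lemma is classical; see Boman et al. (2005) for the decomposition in (ii).

**Lemma A.1.** *Let $\Theta$ be walk-summable.*

*(i) Its principal submatrices and Schur complements are walk-summable. In particular, so is the inverse of every principal submatrix of $\Theta^{-1}$.*

*(ii) $\Theta=\sum_eb_eb_e^T$, where each $b_e$ has at most two nonzero entries.*

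*(iii) $\Theta\preceq2\,\mathrm{diag}(\Theta)$.*

*Proof.* By rescaling, assume that $\Theta$ is diagonally dominant. Principal submatrices remain so. Eliminating an index $k$ gives $\Theta'_{ij}=\Theta_{ij}-\Theta_{ik}\Theta_{kj}/\Theta_{kk}$, and
$$\Theta'_{ii}-\sum_{j\ne i,k}|\Theta'_{ij}|\ \ge\ \Theta_{ii}-\sum_{j\ne i,k}|\Theta_{ij}|-\frac{|\Theta_{ik}|}{\Theta_{kk}}\sum_{j\ne k}|\Theta_{kj}|\ \ge\ 0 .$$
This proves (i). Part (ii) follows from
$$z^T\Theta z=\sum_{i<j}|\Theta_{ij}|\big(z_i+\mathrm{sign}(\Theta_{ij})z_j\big)^2+\sum_i\Big(\Theta_{ii}-\sum_{j\ne i}|\Theta_{ij}|\Big)z_i^2 .$$
For (iii), apply $(b_e^Tz)^2\le2\sum_ib_{e,i}^2z_i^2$ to each term in (ii). ∎

Write $P_J$ for the orthogonal projection onto the span of the columns indexed by $J$. The next lemma is a form of Foster's (1949) identity for effective resistances. It shows that combinations of two columns form a dictionary correlated with every sparse signal, the kind of object used by Kelner et al. (2023).

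**Lemma A.2.** *Suppose that (1) holds for $T$. Let $W\subseteq T$ be nonempty, and put $\tilde X=(I-P_{T\setminus W})X_W$. Then $(\Theta_T)_{WW}=\sum_eb_eb_e^T$, where each $b_e$ has at most two nonzero entries, and*
$$P_T-P_{T\setminus W}\preceq\sum_e(\tilde Xb_e)(\tilde Xb_e)^T,\qquad\sum_e\|\tilde Xb_e\|^2\le\rho|W| .$$

*Proof.* The decomposition comes from Lemma A.1. Block inversion gives $(\tilde X^T\tilde X)^{-1}=((X_T^TX_T)^{-1})_{WW}$. Restrict (1) to $W$, and multiply by $\tilde X$ on the left and $\tilde X^T$ on the right. This places $\sum_e(\tilde Xb_e)(\tilde Xb_e)^T$ between $P_T-P_{T\setminus W}$ and $\rho(P_T-P_{T\setminus W})$. Taking traces gives the last claim. ∎

## B Noise Bounds Uniform in the Tuning Parameters

For $M\succeq0$, put $\mathrm{df}(M)=\mathrm{tr}\,M(I+M)^{-1}$. Clearly $\mathrm{df}(M)\le\mathrm{rank}\,M$. Also
$$\mathrm{df}(M_1+M_2)\le\mathrm{df}(M_1)+\mathrm{df}(M_2),$$
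because $(I+M_1+M_2)^{-1}\preceq(I+M_i)^{-1}$.

In this section $P_J$ refers to the columns of an arbitrary matrix $Z$. The following representation goes back to Leamer and Chamberlain (1976).

**Lemma B.1.** *For every diagonal $\Delta\succeq0$, the matrix $H=I-(I+Z\Delta Z^T)^{-1}$ is a convex combination of the projections $P_J$ over linearly independent sets $J$. Consequently, if*
$$\|P_J\eta\|^2\le\ell|J|\quad\text{for all }J,\tag{2}$$
*then, for all such $\Delta$ simultaneously,*
$$\eta^TH\eta=\max_b\big\{2\eta^TZb-\|Zb\|^2-b^T\Delta^{-1}b\big\}\le\ell\,\mathrm{df}(Z\Delta Z^T).\tag{3}$$
*In the maximum, $b_j=0$ whenever $\Delta_{jj}=0$.*

*Proof.* The principal minor expansion gives
$$\det(I+Z\Delta Z^T)=\sum_Jw_J,\qquad w_J=\det(Z_J^TZ_J)\prod_{j\in J}\Delta_{jj}.$$
Append any vector $z$ to $Z$ as a column of weight $s$, and compare the coefficients of $s$. This yields
$$\det(I+Z\Delta Z^T)\,z^T(I-H)z=\sum_Jw_J\|(I-P_J)z\|^2 .$$
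Hence $H=\sum_Jw_JP_J/\sum_Jw_J$. Its trace is the corresponding average of $|J|$, which proves the inequality in (3). The equality follows by maximizing the quadratic. ∎

**Lemma B.2.** *Let $\eta$ be centered Gaussian with covariance at most $I$. For each nonempty $J\subseteq\{1,\dots,N\}$, let $\Pi_J$ be a fixed orthogonal projection of rank at most $|J|$. If $x=\sqrt2Ne^{-\ell/4}\le1/2$, then*
$$\mathbb P\big(\|\Pi_J\eta\|^2>\ell|J|\text{ for some }J\big)\le2x .$$

*Proof.* We have $\mathbb E\exp(\|\Pi_J\eta\|^2/4)\le2^{|J|/2}$. Markov's inequality and a union bound give $\sum_{j\ge1}x^j\le2x$. ∎

## C Proof of Theorem 2.1

We first record the standard ridge identities. Put
$$\Gamma=\mathrm{diag}(\gamma_j)=\Lambda^{-1},\qquad C=I+X\Gamma X^T,\qquad R=X^TC^{-1}X=(\Theta+\Gamma)^{-1}.$$
For a response $w$, let $u=X^TC^{-1}w$. The ridge estimate is $\Gamma u$, its residual is $C^{-1}w$, and
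$$h_j=\gamma_jR_{jj},\qquad t_j^2=\frac{u_j^2}{R_{jj}},\qquad w^TC^{-1}w=\min_b\{\|w-Xb\|^2+b^T\Lambda b\}.\tag{4}$$
The penalty at the minimizer is $\mathrm{pen}(w)=u^T\Gamma u$. It is a nonnegative quadratic form in $w$, and $\mathrm{pen}(w)\le w^TC^{-1}w$.

Both sides of the claimed inequality are unchanged when the columns and the tuning parameters are rescaled together. So assume that $\Theta$ is diagonally dominant. Let $N=\Theta+\Gamma$. Let $\bar N$ have the same diagonal as $N$ and off-diagonal entries $-|N_{ij}|$. Then $\bar N\mathbf 1\ge\gamma>0$ entrywise, and $\bar N$ is positive definite.

The matrix $\bar N$ obeys a maximum principle: if $z\ge0$ on a set of indices and $\bar Nz\ge0$ off that set, then $z\ge0$. Indeed, at a negative minimum $z_j$ we would have $(\bar Nz)_j\le(\bar N\mathbf 1)_jz_j<0$. In particular, $\bar R=\bar N^{-1}$ is entrywise nonnegative, and $\bar R\gamma\le\mathbf 1$.

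For the response $Xb$ we have $Nu=b$. For $j\notin\mathcal Q$, the Cauchy–Schwarz inequality therefore gives
$$N_{jj}^2u_j^2\le\Big(\sum_{i\ne j}|N_{ij}|\,|u_i|\Big)^2\le N_{jj}\sum_{i\ne j}|N_{ij}|\,u_i^2 .$$
Thus the vector $u^2=(u_j^2)_j$ satisfies $\bar Nu^2\le0$ off $\mathcal Q$. Define
$$z_j=\sum_{i\in\mathcal Q}u_i^2\,\bar R_{ji}/\bar R_{ii}.$$
Then $z\ge u^2$ on $\mathcal Q$ and $\bar Nz=0$ off $\mathcal Q$. The maximum principle gives $z\ge u^2$ everywhere, so
$$\sum_j\gamma_ju_j^2\le\gamma^Tz=\sum_{i\in\mathcal Q}\frac{u_i^2(\bar R\gamma)_i}{\bar R_{ii}}\le\sum_{i\in\mathcal Q}\frac{u_i^2}{\bar R_{ii}} .$$
Finally,
$$\frac1{R_{ii}}=\min_{w_i=1}w^TNw\ge\min_{w_i=1}|w|^T\bar N|w|\ge\frac1{\bar R_{ii}} .$$
Together with (4), this proves the theorem. ∎

## D Proof of Theorem 2.2

**Adjustment steps.** Let $L=y^TC^{-1}y+A\log\det C\ge0$. We have
$$\log\det C=\log\det(X^TX+\Lambda)-\sum_j\log\lambda_j .$$
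By (4) and the concavity of $\log\det$, replacing $\lambda$ by $\lambda'$ changes $L$ by at most
$$A\sum_j\Big[(\hat\beta_j^2/A+v_j)(\lambda_j'-\lambda_j)-\log(\lambda_j'/\lambda_j)\Big].$$
Line 3 minimizes each bracket over $0<\lambda_j'\le\bar\lambda$, so each bracket is nonpositive.

If $t_j^2>2A$, then $\lambda_j(\hat\beta_j^2/A+v_j)=1+x$ with $x=h_j(t_j^2/A-1)>h_j$. The corresponding bracket equals $\log(1+x)-x\le-h_j^2/4$. Moreover,
$$h_j\ge\frac{\gamma_j}{\gamma_j+\Theta_{jj}}\ge\frac1{1+p\Theta_{jj}} .$$
So Line 3 lowers $L$ by at least $A/\big(4(1+p\max_j\Theta_{jj})^2\big)$.

Line 3′ adds $1/R_{jj}$ to $\gamma_j$. By the rank-one update formulas, it changes $L$ by $A\log2-t_j^2/2\le-0.3A$. In both cases each stage is finite, and the algorithm terminates.

**The noise event.** Put $f=X\beta^*$ and $\ell=4\log(25pK/\delta)$, so that $A\ge60\ell$. For $0\le k\le K$, let
$$\bar\lambda_k=p2^{k-K},\qquad B_k=I+XX^T/\bar\lambda_k .$$
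These matrices are deterministic. By Lemma B.2, with probability at least $1-\delta$, property (2) holds for all of the following $2K+2$ pairs $(Z,\eta)$:
$$(X,\varepsilon);\qquad(B_k^{-1/2}X,\ B_k^{-1/2}\varepsilon),\ k\le K;\qquad\big([B_k^{-1}X,\ B_{k+1}^{-1}X],\ \varepsilon\big),\ k<K .$$
We work on this event.

**A potential function.** In stage $k$, write $B=B_k$ and $\Gamma=I/\bar\lambda_k+\Delta$. Then $\Delta\succeq0$ and $C=B+X\Delta X^T$. Let $\tau_i$ be the ordered eigenvalues of $B^{-1/2}X\Delta X^TB^{-1/2}$, and set
$$d=\sum_i\frac{\tau_i}{1+\tau_i},\qquad g=\sum_i\log(1+\tau_i)\ge d,$$
$$e=f^TC^{-1}f,\qquad r=\varepsilon^T(B^{-1}-C^{-1})\varepsilon\ge0 .$$
Let $\zeta$ be the projection of $\varepsilon$ onto $\mathrm{span}\,X_{\mathcal Q}$ in the inner product given by $C^{-1}$. Put $\nu=\zeta^TC^{-1}\zeta$.

Apply (3) to the second pair, after adding $s$ to the entries of $\Delta$ indexed by $\mathcal Q$. This raises df by at most $q$. Letting $s\to\infty$ gives
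$$r+\nu\le\ell(d+q).\tag{5}$$
Define
$$\Psi=y^TC^{-1}y-\varepsilon^TB^{-1}\varepsilon+Ag=e+2f^TC^{-1}\varepsilon-r+Ag .$$
Within a stage, $\Psi-L$ is constant, so adjustments lower $\Psi$. Since $|f^TC^{-1}\varepsilon|\le\sqrt{e\nu}$, inequality (5) gives
$$\Psi\ge e/2+(A-2\ell)d-2\ell q .\tag{6}$$
At the start, $\Delta=0$ and $e\le\bar\lambda_0\|\beta^*\|^2$ by (4). Hence
$$\Psi_{\mathrm{start}}\le2\bar\lambda_0\|\beta^*\|^2+\ell q .\tag{7}$$

**Growth steps.** We show that a growth step raises $\Psi$ by at most $53Aq$. Quantities after the step carry a subscript $+$.

Put $\pi=\mathrm{pen}(f)$. The response $f+\zeta$ lies in $\mathrm{span}\,X_{\mathcal Q}$ and has the same $t$-statistics on $\mathcal Q$ as $y$. The gate and Theorem 2.1 give $\mathrm{pen}(f+\zeta)\le2Aq$. Since $\mathrm{pen}(\zeta)\le\nu$,
$$\pi\le4Aq+2\ell(d+q).\tag{8}$$

Line 4 gives
$$2\Lambda\preceq\Lambda_+\preceq4\Lambda,\qquad\Delta_+\preceq\Delta/4,\qquad B_+\succeq B/2 .$$
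The last two relations imply $\tau_{i,+}\le\tau_i/2$. Therefore
$$d_+\le d,\qquad g_+\le g-d/2 .\tag{9}$$

Let $b$ and $b_+$ be the ridge estimates for the response $f$, before and after the step. Inserting each into the other's objective in (4) gives
$$b_+^T(\Lambda_+-\Lambda)b_+\le e_+-e\le b^T(\Lambda_+-\Lambda)b\le3\pi .$$
In particular $\pi_+\le6\pi$.

It remains to bound the change in the cross term. Put $z=(C_+^{-1}-C^{-1})f$. Since $0\preceq C_+^{-1}-C^{-1}\preceq I$, we have $\|z\|^2\le e_+-e\le3\pi$. With $u=X^TC^{-1}f$, we also have $C^{-1}f=B^{-1}X(\beta^*-\Delta u)$. Thus
$$z=B^{-1}X(\Delta u-\beta^*)+B_+^{-1}X(\beta^*-\Delta_+u_+).$$

Apply (3) to the third pair and to this coefficient vector. Use the weights $(\Delta,\Delta_+)$, with $s$ added on $\mathcal Q$ in both blocks, and let $s\to\infty$. The penalty term in (3) has limit at most
$$u^T\Delta u+u_+^T\Delta_+u_+\le\pi+\pi_+\le7\pi .$$
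The df term is at most $d+d_++2q$, by subadditivity and the inequalities $B^{-2}\preceq B^{-1}$ and $B_+^{-2}\preceq B_+^{-1}$. Hence
$$2\varepsilon^Tz\le10\pi+2\ell(d+q).$$
Combining these bounds with (5), (8) and (9),
$$\begin{aligned}
\Psi_+-\Psi&=(e_+-e)+2\varepsilon^Tz+(r-r_+)+A(g_+-g)\\
&\le13\pi+3\ell(d+q)-Ad/2\\
&\le52Aq+29\ell(d+q)-Ad/2\ \le\ 53Aq .
\end{aligned}\tag{10}$$

**The output.** In the last stage $\bar\lambda=p$. The first noise pair gives
$$\varepsilon^T(I-B^{-1})\varepsilon\le\|X^T\varepsilon\|^2/p\le\ell .$$
Since $X\hat\beta-f=-C^{-1}f+(I-C^{-1})\varepsilon$, inequalities (5) and (6) yield
$$\|X\hat\beta-f\|^2\le2e+2(\ell+r)\le4\Psi+12\ell q .$$
There are $K$ growth steps, so (7) and (10) give the stated error bound.

If $2^K\ge p\|\beta^*\|^2$, then (6), (7) and (10) show that all adjustments together lower $\Psi$ by at most $2+3\ell q+53AKq\le54AKq$. Dividing by the decrease per adjustment gives the two counts. ∎

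## E Proof of Theorem 2.3

The algorithm is equivariant under scaling of $y$, so assume that $\sigma=1$. Put $f=X\beta^*$ and $\ell=4\log(6p/\delta)$. Then $a\ge128\rho\ell$ and $n\ge768\rho^2q\ell$. By Lemma B.2 and the Chernoff bounds for $\chi_n^2$, with probability at least $1-\delta$,
$$\frac n2\le\|\varepsilon\|^2\le2n,\qquad\big\|(P_{\mathcal Q\cup W}-P_{\mathcal Q\setminus W})\varepsilon\big\|^2\le\ell|W|\quad\text{for all }W.\tag{11}$$
We work on this event. For a model $J$, write
$$T=J\cup\mathcal Q,\qquad U=\mathcal Q\setminus J,\qquad V=J\setminus\mathcal Q .$$
Call $J$ *$\theta$-stable* if Line 2 offers no move at threshold $\theta$.

**Lemma E.1.** *Let $J$ be $\theta$-stable, with $\theta\ge16\rho\ell$ and $|T|\le80\rho^2q$. Then*
$$\|(P_T-P_J)y\|^2\le3\rho\theta|U|,\qquad|V|\le56\rho^2|U| .\tag{12}$$
*If $J\ne\mathcal Q$, then $\mu\le3192\rho^4\theta$.*

*Proof.* The first bound is trivial if $U$ is empty. Otherwise apply Lemma A.2 with $W=U$. Each $\tilde Xb_e$ is orthogonal to $X_J$ and lies in the span of $X_J$ and at most two further columns. Stability gives $\langle\tilde Xb_e,y\rangle^2\le3\theta\|\tilde Xb_e\|^2$. Summing over $e$ proves the first bound.

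For $j\in T$, let $z_j$ be a unit vector in $\mathrm{span}\,X_T$ orthogonal to $X_{T\setminus\{j\}}$. Up to signs, the Gram matrix of these vectors is $(X_T^TX_T)^{-1}$ scaled to have unit diagonal. By (1) and Lemma A.1(iii), its norm is at most $2\rho$. Therefore
$$\sum_{j\in T}\langle z_j,w\rangle^2\le2\rho\|w\|^2\quad\text{for all }w.\tag{13}$$
In particular, $\sum_j\|(P_T-P_J)z_j\|^2\le2\rho|U|$. So all but at most $4\rho|U|$ indices $j\in V$ satisfy $\|P_Jz_j\|^2\ge1/2$.

For such an index, $P_Jz_j$ lies in $\mathrm{span}\,X_J$ and is orthogonal to $X_{J\setminus\{j\}}$. Also $z_j$ is orthogonal to $X_{\mathcal Q}$. The cost of deleting $j$ thus satisfies
$$\theta\le\frac{\langle P_Jz_j,y\rangle^2}{\|P_Jz_j\|^2}\le2\langle z_j,(P_J-P_{\mathcal Q})y\rangle^2 .$$
By (11), $\|(P_T-P_{\mathcal Q})y\|^2\le\ell|V|$. Summing with (13) and using the first bound gives
$$\theta\big(|V|-4\rho|U|\big)\le8\rho\big(3\rho\theta|U|+\ell|V|\big)\le24\rho^2\theta|U|+\theta|V|/2 .$$
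This proves the second bound.

Now suppose that $J\ne\mathcal Q$. Then $U\ne\emptyset$ by (12). Put $W=U\cup V$, so that $|W|\le57\rho^2|U|$. By (11) and (12),
$$\|(I-P_J)f\|^2\le6\rho\theta|U|+2\ell|W|\le14\rho\theta|U| .\tag{14}$$

For $i\in U$, let $d_i$ be the minimum over $j$ of the squared distance in the definition of $\mu$. Apply Lemma A.2 with this $W$. Since $T\setminus W\subseteq\mathcal Q\setminus\{i\}$ and $b_e$ has at most two nonzero entries, we have $b_{e,i}^2d_i\le\|\tilde Xb_e\|^2$. Each $e$ involves at most two indices $i$, so
$$\sum_{i\in U}d_i(\Theta_T)_{ii}\le2\rho|W| .$$
Block inversion, (1), Lemma A.1(iii) and the Cauchy–Schwarz inequality now give
$$\begin{aligned}
\|(I-P_J)f\|^2&=\beta_U^{*T}\big[((X_T^TX_T)^{-1})_{UU}\big]^{-1}\beta_U^*\ \ge\ \sum_{i\in U}\frac{(\beta_i^*)^2}{2(\Theta_T)_{ii}}\\
&\ge\frac\mu2\sum_{i\in U}\frac1{d_i(\Theta_T)_{ii}}\ \ge\ \frac{\mu|U|^2}{4\rho|W|}\ \ge\ \frac{\mu|U|}{228\rho^3}.
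\end{aligned}$$
Comparison with (14) finishes the proof. ∎

We show by induction that Lemma E.1 applies at the end of every execution of Line 2. Initially $J=\emptyset$ is stable, and
$$\theta=\|y\|^2\ge\mathrm{RSS}(\mathcal Q)\ge n/2-\ell q\ge16\rho\ell .$$
Suppose that the lemma applies to the current pair $(J,\theta)$. Then $|T|\le57\rho^2q$, and (11) and (12) give
$$n/4\le n/2-\ell|T|\le\mathrm{RSS}(J)\le2n+3\rho q\theta .\tag{15}$$
If the algorithm continues, then $\theta>a/4$. The new threshold $\theta'=\theta/2$ is therefore at least $16\rho\ell$.

Consider
$$F(J')=\mathrm{RSS}(J')-\mathrm{RSS}(\mathcal Q)+\tfrac54\theta'|J'| .$$
Every move at threshold $\theta'$ lowers $F$ by at least $\theta'/4$. By (12), the starting value satisfies
$$F(J)\le6\rho q\theta'+\tfrac54\cdot57\rho^2q\theta'\le78\rho^2q\theta' .$$
By (11), every $J'$ satisfies $\mathrm{RSS}(J')\ge\mathrm{RSS}(\mathcal Q)-\ell|J'|$, so $F(J')\ge\theta'|J'|$. Hence there are at most $312\rho^2q$ moves, and every model visited has at most $78\rho^2q$ elements. The lemma applies to the resulting stable model, which completes the induction.

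All thresholds exceed $1$, and part 1 follows. At termination, (15) and $n\ge6\rho aq$ give $\theta\le2a+\theta/2$, so $\theta\le4a$. Since $P_Jy-f=P_T\varepsilon-(P_T-P_J)y$,
$$\|P_Jy-f\|^2\le2\ell|T|+6\rho\theta q\le14\rho\theta q\le56\rho aq .$$
This proves part 2. If $J\ne\mathcal Q$, the lemma gives $\mu\le12768\rho^4a$, which proves part 3. ∎

## F Proofs of Theorem 2.4 and Corollary 3.1

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). For $m\le n$, all singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$.

Apply it to $X_T\Sigma_{TT}^{-1/2}$ and take a union bound over all $|T|\le320q$. If $c$ is large enough, then with probability at least $1-\delta/2$,
$$\tfrac23n\Sigma_{TT}\preceq X_T^TX_T\preceq\tfrac43n\Sigma_{TT}\qquad\text{for all }|T|\le320q.\tag{16}$$
By Lemma A.1, $\Theta_T=\frac3{2n}\Sigma_{TT}^{-1}$ is walk-summable, and it satisfies (1) with $\rho=2$.

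Apply Theorem 2.3 conditionally on $X$, with $\delta/2$ in place of $\delta$. The vector $\hat\beta-\beta^*$ has at most $229q$ nonzero entries, so (16) converts the prediction bound into the stated population bound. By (16), each squared distance in $\mu$ is at least $2n/3$ times the corresponding conditional variance. This proves Theorem 2.4. ∎

For Corollary 3.1, regress variable $k$ on the others. (If $p=2$, first append an independent variable.) The coefficients are $\beta_i^*=-\Theta_{ki}/\Theta_{kk}$, and the noise is independent of the covariates, with variance $\sigma^2=1/\Theta_{kk}$. The covariates have a walk-summable precision matrix by Lemma A.1.

Any conditional variance of variable $i$ given other variables is at least $1/\Theta_{ii}$. So the left side of the margin condition in Theorem 2.4 is at least $\kappa^2\sigma^2$.

To bound the degree, scale $\Theta$ to have unit diagonal. Lemma A.1(iii) gives $\|\Theta-I\|\le1$, so $\sum_{i\ne k}\Theta_{ki}^2\le1$. The degree is therefore at most $\kappa^{-2}$. Apply Theorem 2.4 to each $k$, with $q=\lfloor\kappa^{-2}\rfloor$ and failure probability $\delta/p$. Finally, $\mathrm{Var}(\xi_k)/\sigma^2$ is at most the condition number of $\Theta$, which with (11) and (16) gives the running time. ∎
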